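# It Goes Without Saying: Sampling from Streams with Implicit Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A small weighted sample can follow a dataset through a long sequence of insertions and deletions, provided that the deletions are announced. Often they are not. The input to a fair queue lists only arrivals, and what each flow loses depends on the backlogs of all the others. In projected gradient descent on the simplex, the projection changes every coordinate by an amount that depends on the whole iterate. We model both as streams of signed updates in which the values are repeatedly projected onto a stated budget for their total.

We show that a variant of Sample and Hold tracks such a system in polylogarithmic space. Consider any stream fixed in advance, with $n$ keys, $T$ steps and budgets at most $B$, whose key weights and update sizes (relative to $B$) are polynomially bounded. A cache of $O(\varepsilon^{-2}\log^4(nT/\varepsilon))$ entries estimates a prescribed subset sum at every step to within $\varepsilon B$, with high probability. The proof rests on a deterministic stability theorem: missing every budget by up to $\delta$ moves the trajectory by only $O(\delta\log n)$ in $\ell_1$, however long the stream. The logarithm is necessary.

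The result does not survive a second, overlapping budget. If a cap on the total is combined with a quota for one class of keys, constant accuracy requires $\Omega(n^{1/16})$ bits.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic Algorithms

**Keywords:** sampling, data streams, fair queueing, projected gradient descent

## 1. INTRODUCTION

A sample is a useful summary because it can answer questions that were not known when it was drawn. To stay useful it must follow the data as the data changes. Cohen, Cormode and Duffield [2] showed that Sample and Hold (SH) does so under signed updates $v_i\leftarrow\max\{0,v_i+\Delta\}$. They tested their algorithm on the contents of a queue. To obtain the negative updates, they first simulated the queue in full and wrote each departure into the stream.

This paper asks whether the full simulation can be dispensed with. For a FIFO queue the question is easy, since a packet's departure time follows from the total backlog when it arrives. It is harder when the deletions depend on how the total is divided among the keys:

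- An operator has a trace of arrivals and wants to know what backlog each group of customers would have under fair queueing, at a chosen link rate. The reference model is Generalized Processor Sharing (GPS) [5, 20]. A flow's service rate depends on which other flows are backlogged, and that depends on all earlier service.
- A learner runs projected gradient descent over distributions on $n$ options [28]. Each projection shifts all coordinates by a common amount and clips them at zero. The shift is a function of the entire iterate.
- A system keeps scores that rise and fall with events. Whenever their sum exceeds a limit, it reduces all scores equally.

In each case the data that we cannot afford to store determines the deletions. The sample must compute its own negative updates, and each mistake changes the state from which later ones are computed. We show that a polylogarithmic sample is nevertheless enough.

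**Streaming Model.** There are $n$ keys. Key $i$ has a value $v_i$, initially 0, and a fixed weight $w_i\ge1$ that accompanies its updates. We write $[x]^+=\max\{x,0\}$ and $v(P)=\sum_{i\in P}v_i$.

The stream consists of $T$ steps. Step $t$ lists updates $(i,\Delta_i^t)$, at most one per key, with $|\Delta_i^t|\le G$. Unlisted keys have $\Delta_i^t=0$. The step ends by announcing a *budget* $B_t\in[0,B]$, and the values become

$$v_i^t=[v_i^{t-1}+\Delta_i^t-w_i\theta_t]^+ . \tag{1}$$

The *drain* $\theta_t$ is not part of the input. It is defined in one of two ways.

- In a *cap step*, $\theta_t$ is the least nonnegative number for which $\|v^t\|_1\le B_t$.
- In an *exact step*, $\theta_t$ is the least real number with this property, so $\|v^t\|_1=B_t$. This drain may be negative, and we require an exact step to list all $n$ keys.

With unit weights, (1) is the Euclidean projection onto $\{x\ge0:\|x\|_1\le B_t\}$ or $\{x\ge0:\|x\|_1=B_t\}$. A cap step with one update and a budget that does not bind is the update rule of [2].

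The algorithm makes one pass and knows $T$, $G$, $B$ and a bound $W\ge\sum_iw_i$. The stream and the queries are independent of its random choices. A word of memory holds a key or a number.

### 1.1 Prior Work on Sampling with Deletions

SH originates with Gibbons and Matias [12] and Estan and Varghese [10]. Gemulla, Lehner and Haas [11] handled unit deletions, and [2] handled arbitrary signed updates and a cache of fixed size. Pavan et al. [21] and Lin et al. [18] estimate moments when keys can be reset. Linear sketches give weighted samples under additive updates [4, 14]. In all of this work the stream specifies the operation applied to each key.

The closest recent work is by Cohen, Gribelyuk, Nelson and Stemmer [3]. They make sampling under increments and resets robust to adaptive inputs, with error relative to the peak. Building on the use of differential privacy in [13], they perturb the estimates with the tree mechanism [1, 8]. We borrow this idea, along with the sparse vector technique [9] and the analysis of adaptivity through posterior distributions [15].

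Robustness alone does not solve our problem. It shows that the sample represents the vector produced by the algorithm's own, inexact, deletions. It does not show that this vector stays near the true one.

**Other models.** GPS can be simulated exactly in logarithmic time per packet, using state for every backlogged flow [26]. Schemes that approximate fairness with less state [24, 25], or simulate a network from a sample of its flows [19], do not give a worst-case approximation of the GPS backlogs in polylogarithmic space. We know of no earlier algorithm that does.

Dupuis and Ramanan [7] proved Lipschitz continuity of the reflection map for GPS, within the framework of [6]. That theory treats the number of flows as fixed. We need to know how the sensitivity grows with the number of flows.

Peng and Zhang [23] and Peng and Rubinstein [22] obtain low regret in small memory by maintaining a pool of experts. Their algorithms are designed for that purpose and are judged by cumulative loss. Our task is to follow the iterates of a given algorithm in every round. We claim no improvement on their regret bounds.

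### 1.2 Our Results

We develop the algorithm in two stages and then show where the approach must stop.

- **SH with given drains** (Section 2). Suppose that approximate drains meet every budget to within $\delta$. Then the resulting vector is always within $2\delta(1+\ln W)$ of the true one in $\ell_1$. The bound is independent of $T$, and for unit weights it is tight up to a constant factor.

- **SH with feedback** (Section 3). The sample can choose such drains itself. With a cache of size $\varepsilon^{-2}\,\mathrm{polylog}(TW(1+G/B)/\varepsilon)$, it estimates prescribed subset sums to within $\varepsilon B$ at all steps, with high probability. This gives polylogarithmic-space tracking of a weighted GPS queue and of projected gradient descent on the simplex, on worst-case inputs fixed in advance. Unlike the estimates of [2], ours need not be unbiased.

- **Lower bounds** (Section 4). With two nested budgets, every algorithm needs $\Omega(n^{1/16})$ bits for error $B/128$. For a constant number of large classes, each with its own cap, polylogarithmic space is possible exactly when the classes are disjoint.

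## 2. SH WITH GIVEN DRAINS

Suppose for now that we are given numbers $\phi_1,\dots,\phi_T\in[-\Phi,\Phi]$ to use in place of the true drains. They define the *shadow vector*

$$u^0=0,\qquad u_i^t=[u_i^{t-1}+\Delta_i^t-w_i\phi_t]^+ .$$

We first sample from $u$, and then compare $u$ with $v$.

A *location* is a triple $(s,i,y)$, where $s$ is a step, $i$ is a key, and $0<y\le G+w_i\Phi$. The *length* of a set of locations is its Lebesgue measure in $y$, summed over $s$ and $i$.

Location $(s,i,y)$ enters at the start of step $s$ with counter $-y$. In each step $t\ge s$, its counter changes by $\Delta_i^t-w_i\phi_t$. It is discarded permanently the first time that its counter is nonpositive at the end of a step. A location is *live* after step $t$ if it has entered and has not been discarded.

**LEMMA 2.1.** *For any $\phi_1,\dots,\phi_t\in[-\Phi,\Phi]$, the locations of key $i$ that are live after step $t$ have length $u_i^t$.*

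PROOF. We show by induction that their counters are distributed as Lebesgue measure on $(0,u_i^t)$. At the start of step $t$, the old and entering counters together cover $(-G-w_i\Phi,\,u_i^{t-1})$ with density one. The step shifts them by $d=\Delta_i^t-w_i\phi_t\le G+w_i\Phi$. The positive part of the shifted interval is $(0,[u_i^{t-1}+d]^+)$. □

The sample is a Poisson process of intensity $1/\tau$ on the locations. We call its points *marks*, and cache the key and counter of each live mark. For fixed drains, $\tau$ times the number of live marks with keys in $P$ is an unbiased estimate of $u^t(P)$.

This is the scheme of [2, 11] with all marks retained. The largest counter of key $i$ is distributed as $[u_i^t-\mathrm{Exp}_\tau]^+$, where $\mathrm{Exp}_\tau$ is exponential with mean $\tau$, as in [2, Theorem 2.1].

### 2.1 Errors do not accumulate

We call $\phi_1,\dots,\phi_T$ *$\delta$-accurate* if, at every step $t$:

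1. $\|u^t\|_1\le B_t+\delta$;
2. $\|u^t\|_1\ge B_t-\delta$ if the step is exact or $\phi_t>0$;
3. $\phi_t\ge0$ if the step is a cap step.

These conditions constrain only the total. The usual way to control the vector, nonexpansiveness of projections in $\ell_2$, adds an error for every step and loses a factor $\sqrt n$ on passing to $\ell_1$. Both losses can be avoided.

**THEOREM 2.2.** *If the drains $\phi_t$ are $\delta$-accurate, then for every $t$,*
$$\|u^t-v^t\|_1\le2\delta(1+\ln W).$$

PROOF. Put $y_i^t=(u_i^t-v_i^t)/w_i$ and $c_t=\theta_t-\phi_t$. We use two properties.

First, since $[\cdot]^+$ is nondecreasing and 1-Lipschitz,
$$y_i^t\text{ lies between }0\text{ and }y_i^{t-1}+c_t. \tag{2}$$

Second,
$$c_t>0\ \Rightarrow\ \sum_iw_iy_i^t\le\delta,\qquad\quad c_t<0\ \Rightarrow\ \sum_iw_iy_i^t\ge-\delta. \tag{3}$$
In an exact step both conclusions always hold. In a cap step, $c_t>0$ forces $\theta_t>0$ and hence $\|v^t\|_1=B_t$. Likewise, $c_t<0$ forces $\phi_t>0$ and hence $\|u^t\|_1\ge B_t-\delta\ge\|v^t\|_1-\delta$.

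For real $a$, define
$$F_t^+(a)=\sum_iw_i[y_i^t-a]^+,\qquad F_t^-(a)=\sum_iw_i[-y_i^t-a]^+ .$$
By (2), for $a\ge0$,
$$F_t^+(a)\le F_{t-1}^+(a-c_t),\qquad F_t^-(a)\le F_{t-1}^-(a+c_t). \tag{4}$$
Let $H(a)$ be the maximum of $F_t^+(a)$ and $F_t^-(a)$ over $0\le t\le T$. All these functions are continuous, nonincreasing and piecewise linear. Since $\|u^t-v^t\|_1=F_t^+(0)+F_t^-(0)$, it suffices to bound $H(0)$. We do so by bounding the slope of $H$.

Fix $a>0$ with $H(a)>0$. Properties (2) and (3) are unchanged when $y$ and $c$ are negated, so we may assume that $H(a)=F_t^+(a)$ for some $t$. Trace the argument $a$ backward by setting
$$a_r=a-(c_{r+1}+\dots+c_t),\qquad 0\le r\le t .$$
If every $a_r$ were nonnegative, (4) would give $F_t^+(a)\le F_0^+(a_0)=0$. So there is a last index $s$ with $a_s<0$, and $s<t$. Let $m$ be the first index in $\{s+1,\dots,t\}$ at which $a_r$ is largest. Then $a_m\ge a$ and $c_m=a_m-a_{m-1}>0$.

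Apply the first inequality of (4) from $t$ back to $m$. All the arguments are nonnegative, so
$$H(a)=F_t^+(a)\le F_m^+(a_m)\le F_m^+(a)\le H(a).$$
Thus step $m$ also attains the maximum.

Apply the second inequality of (4) from $m$ back to $s$. The arguments are $a_m-a_r\ge0$, and $a_m-a_s>a$, so
$$F_m^-(0)\le F_s^-(a_m-a_s)\le F_s^-(a)\le H(a).$$
Since $c_m>0$, (3) gives $F_m^+(0)\le F_m^-(0)+\delta\le F_m^+(a)+\delta$. Therefore
$$a\sum_{i:\,y_i^m>a}w_i\ \le\ F_m^+(0)-F_m^+(a)\ \le\ \delta. \tag{5}$$

The sum in (5) is nonempty because $F_m^+(a)>0$. It is therefore at least 1, and $a\le\delta$. So $H$ vanishes beyond $\delta$.

The function $H-F_m^+$ is nonnegative and vanishes at $a$. Hence, apart from finitely many breakpoints, $-H'(a)$ equals the sum in (5), which is at most $\min\{W,\delta/a\}$. Integrating,
$$H(0)\le\int_0^\delta\min\{W,\delta/a\}\,da=\delta(1+\ln W).\qquad □$$

### 2.2 Special case: unit weights

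For unit weights the bound is $O(\delta\log n)$. It is attained, up to a constant, without any negative updates.

**LEMMA 2.3.** *For $n=2^m$ keys of unit weight, there is a stream of cap steps with nonnegative updates, and a 1-accurate sequence of drains, that ends with $\|u-v\|_1\ge m/2$.*

PROOF. Number the steps $0,\dots,m$. Step $t$ adds $3m+4$ to each of the keys $1,\dots,2^t$ that has not yet been updated. Choose the budgets so that every $\theta_t=2$. Let $\phi_t=2-c_t$, where $c_0=1$ and $c_t=(-1)^t2^{1-t}$ for $t\ge1$.

All drains lie in $[1,3]$, so no updated key returns to zero in either system. Step $t$ therefore adds $c_t$ to $u_i-v_i$ for $2^t$ keys. It follows that $\|u^t\|_1-B_t=(-1)^t$.

The $2^{t-1}$ keys first updated in step $t\ge1$ each end with $|u_i-v_i|=|c_t+\dots+c_m|\ge2^{-t}$. Summing over $t$ gives the claim. □

## 3. SH WITH FEEDBACK

Theorem 2.2 reduces our task to controlling one number, the total of the shadow vector. A natural rule is to raise the drain until about $B_t/\tau$ marks remain. But then the drains depend on the marks, and we can no longer treat the live marks as a Poisson sample of the live locations. We limit this dependence by adding noise to the stopping rule.

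### 3.1 Choosing the drain

Fix $\varepsilon,\beta\in(0,1)$, and put
$$\alpha=\frac{\varepsilon}{5(1+\ln W)},\qquad h=\lceil\log_2(T+1)\rceil+1,\qquad L=\log_2\frac{2TW(1+G/B)}{\varepsilon\beta}.$$
For a sufficiently large absolute constant $C_0$, let
$$k=\lceil C_0\alpha^{-2}hL\rceil,\qquad K=3k,\qquad\tau=B/k,\qquad\eta=\alpha B,\qquad b=48h/\alpha .$$
Candidate drains are multiples of $\gamma$, the largest power of two (possibly with negative exponent) not exceeding $\eta/W$. Their range is given by $\Phi=\gamma\lceil(G+2B)/\gamma\rceil$.

Let $\mathrm{Lap}_b$ have density proportional to $e^{-|x|/b}$. Each dyadic interval $I$ of $\{1,\dots,2^{h-1}\}$ has an independent variable $\zeta_I\sim\mathrm{Lap}_b$. A step lies in $h$ such intervals, and only their variables need to be stored. Every interval of steps is a disjoint union of at most $2h$ dyadic intervals.

**Algorithm 1** SH with implicit deletions. The lists S and New start empty.

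```
 1: procedure UPDATE(i, Δ)
 2:     for each entry (i, c) of key i in S do  c ← c + Δ
 3:     y ← 0
 4:     repeat K times
 5:         y ← y + Exp_τ
 6:         if y ≤ G + w_i·Φ then add (i, Δ − y) to New
 7:     keep in New only the K entries (j, c) with largest c/w_j

 8: procedure DRAIN(B_t)                          ▷ end of step t
 9:     move all entries of New to S
10:     ξ_t ← sum of ζ_I over dyadic intervals I containing t
11:     start ← 0 in a cap step, −Φ in an exact step
12:     for φ = start, start + γ, ..., Φ do       ▷ one probe
13:         N ← number of (i, c) in S with c > w_i·φ
14:         ν ← Lap_b
15:         if N < K and τ(N + ξ_t + ν) ≤ B_t + η then
16:             replace each (i, c) in S by (i, c − w_i·φ)
17:             eject entries with c ≤ 0; return  ▷ φ_t = φ
18:     abort

19: procedure SUBSETSUMEST(P)
20:     return τ · (number of entries of S with key in P)
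```

**THEOREM 3.1.** *Fix a stream in the model of Section 1 and sets of keys $P_1,\dots,P_T$. Algorithm 1 uses*
$$O(K)=O\big(\varepsilon^{-2}(1+\ln W)^2\,\log(2T)\,L\big)$$
*words. With probability at least $1-\beta$, it does not abort, and after every step $t$ its estimate for $P_t$ is within $\varepsilon B$ of $v^t(P_t)$.*

The algorithm does not need to know $P_t$ until the query is made. We prove the theorem in Section 3.3, after analyzing the dependence between marks and drains.

### 3.2 Analysis of feedback

We analyze an *ideal run*, which has access to the entire Poisson process $\Pi$ of marks and omits the test $N<K$. Its probe at value $\phi$ in step $t$ *counts* the locations that would be live if $\phi_t$ were $\phi$. The probe succeeds if
$$\tau(N+\xi_t+\nu)\le B_t+\eta, \tag{6}$$
where $N$ is the number of marks counted. We draw a variable $\nu$ in advance for every possible probe.

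A *history* is the list of outcomes of an initial segment of the probes. It determines the drains of its completed steps, and so determines which locations each of its probes counts. Fix a history. For a finite set of locations $\pi$, let $f(\pi)$ be the probability, over the noise, that the ideal run with marks $\pi$ produces this history. Put $\kappa=\alpha/16=3h/b$.

**LEMMA 3.2.** *For every $\pi$ and every location $x\notin\pi$,*
$$e^{-\kappa}f(\pi)\le f(\pi\cup\{x\})\le e^{\kappa}f(\pi).$$

PROOF. The history occurs exactly when (6) holds at its successful probes and fails at the others, where each $N$ is computed using the drains that the history prescribes.

Let $x=(s,i,y)$. The completed steps after which $x$ is live form an interval $\{s,\dots,d-1\}$, possibly empty. In each of these steps the successful probe counts $x$. So does every earlier probe of the step, since it uses a smaller $\phi$. In step $d$, only failed probes can count $x$. No probe of any other step counts it.

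Take a noise vector that produces the history with marks $\pi$. Subtract 1 from $\zeta_I$ for each $I$ in the dyadic decomposition of $\{s,\dots,d-1\}$, and add the mark $x$. The left side of (6) is unchanged, except that it may increase at failed probes of step $d$. The same history results.

Conversely, take a noise vector that produces the history with marks $\pi\cup\{x\}$. Add 1 to $\zeta_I$ for each $I$ in the decomposition of $\{s,\dots,d\}$. Subtract 1 from $\nu$ at the successful probe of step $d$, if the history has one. Remove $x$. Again the left side of (6) changes only by increasing at failed probes.

Each transformation is a fixed translation of the noise vector, of $\ell_1$ norm at most $2h+1\le3h$. It changes the joint density by a factor of at most $e^{3h/b}=e^\kappa$. □

**LEMMA 3.3.** *Fix a history of positive probability and a set $R$ of locations of length $m\le2B$. Conditioned on the history,*
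$$\Pr\big[\,|\tau|\Pi\cap R|-m|>\eta/2\,\big]\le2e^{-\alpha^2k/128}.$$

PROOF. We may assume $m>0$. The conditional probability that $|\Pi\cap R|=j$ is proportional to
$$p_j=\mathsf E\big[f(\Pi)\,\mathrm I(|\Pi\cap R|=j)\big].$$
The Mecke equation [17, Theorem 4.1] says that for nonnegative measurable $g$,
$$\mathsf E\big[|\Pi\cap R|\,g(\Pi)\big]=\frac1\tau\int_R\mathsf E[g(\Pi\cup\{x\})]\,dx .$$
Apply it with $g(\pi)=f(\pi)\,\mathrm I(|\pi\cap R|=j+1)$. By Lemma 3.2,
$$e^{-\kappa}\frac m\tau\,p_j\ \le\ (j+1)\,p_{j+1}\ \le\ e^{\kappa}\frac m\tau\,p_j .$$
Thus the conditional law lies between the Poisson laws of means $e^{-\kappa}m/\tau$ and $e^{\kappa}m/\tau$ in the likelihood ratio order, and hence in the stochastic order.

Both means are at most $3k$. Both are within $2\kappa m/\tau\le\alpha k/4$ of $m/\tau$. Each tail of a Poisson variable of mean $\mu$, at distance $x$, has probability at most $e^{-x^2/(2(\mu+x))}$. Take $x=\alpha k/4$ and note that $\tau\alpha k/2=\eta/2$. □

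### 3.3 Estimation error

PROOF OF THEOREM 3.1. The lists never hold more than $O(K)$ entries, and $h=O(K)$. This gives the space bound.

*The good event.* There are at most $Q=T(2\Phi/\gamma+1)$ possible probes, and $\log Q=O(L)$. Consider a probe reached by the ideal run. By Lemma 2.1, the locations it counts have length
$$M=\sum_i[u_i^{t-1}+\Delta_i^t-w_i\phi]^+ .$$
Choose a subset $R$ of them, of length $\min\{M,2B\}$, as a function of the preceding history. Call the run *good* if:

- (a) $\tau|\xi_t+\nu|\le\eta/2$ at every possible probe;
- (b) at every probe reached, $\tau|\Pi\cap R|$ is within $\eta/2$ of $\min\{M,2B\}$;
- (c) after every completed step $t$ with $u^t(P_t)\le2B$, the estimate for $P_t$ is within $\eta/2$ of $u^t(P_t)$.

For $Z\sim\mathrm{Lap}_b$ we have $\mathsf Ee^{Z/(2b)}=4/3$. So (a) fails at a given probe with probability at most $2(4/3)^{h+1}e^{-\alpha^2k/(192h)}$. Lemma 3.3 bounds each failure in (b) and (c), conditionally on the history at that point. A union bound over at most $2Q+T$ events shows that the run is good with probability at least $1-\beta$, when $C_0$ is large enough.

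*The drains are accurate.* In a good run, a successful probe has $\min\{M,2B\}\le B_t+2\eta<2B$, and hence $M\le B_t+2\eta$. Conversely, every probe with $M\le B_t$ succeeds.

Inductively $\|u^{t-1}\|_1\le2B$, so a probe at $\phi=\Phi$ would have $M=0$. Some probe therefore succeeds, and $\|u^t\|_1\le B_t+2\eta$.

If the successful probe is not the first of its step, the preceding one had $M>B_t$. Consecutive values of $M$ differ by at most $\gamma W\le\eta$, so $\|u^t\|_1\ge B_t-\eta$. This covers every cap step with $\phi_t>0$. It also covers every exact step, whose first probe has $M\ge2B$ and fails.

The drains are thus $2\eta$-accurate. By Theorem 2.2 and (c), each estimate has error at most
$$4\eta(1+\ln W)+\eta/2\le\varepsilon B .$$

*The bounded cache suffices.* We check by induction that Algorithm 1 follows a good ideal run. By (a), an ideal probe with $N\ge K$ fails, since $\tau K=3B$. Marks entering for unlisted keys are never counted, since they occur only in cap steps.

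Lines 4–7 retain the $K$ entering marks with the largest ratios of counter to weight, and a probe counts the marks whose ratio exceeds $\phi$. So if the ideal count is below $K$, all counted marks are stored. If it is at least $K$, the stored count is also at least $K$. Every probe therefore has the same outcome in both runs, and the same marks survive. □

The probes need not be made one at a time. As a function of $\phi$, the count $N$ has $O(K)$ constant pieces. Given $\xi_t$, the first success within a piece is geometrically distributed. An update or a drain therefore takes $O(K\log K)$ operations.

Nor is unbounded precision essential. For integer updates and weights, rounding each mark's $y$ down to a multiple of $\min\{1,\gamma\}$ changes no counter comparison. Since $\nu$ has bounded density, keeping the noise to $O(L)$ bits changes a probe only with negligible probability. For polynomially bounded integer inputs, the space is thus polylogarithmic in bits as well.

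### 3.4 Fair queues and gradient descent

**COROLLARY 3.4.** *Consider a work-conserving fluid GPS server with flow weights $w_i\ge1$ of sum at most $W$. Fix a trace of $T$ packet arrivals and the service capacity between them, with total backlog never above a known $B$. Fix one class of flows to be queried at each arrival. In one pass and $O(\varepsilon^{-2}\log^4(2TW/(\varepsilon\beta)))$ words, all the queried class backlogs can be estimated to within $\varepsilon B$, with probability at least $1-\beta$.*

PROOF. Between arrivals, GPS serves backlogged flows in proportion to their weights. Each backlog therefore changes from $v_i$ to $[v_i-w_i\theta]^+$, where $\theta\ge0$ is the advance of virtual time. The new total is the positive part of the old total minus the capacity, so one counter maintains it. Each arrival and each period of service is then a cap step with a known budget, and $G\le B$. □

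**COROLLARY 3.5.** *Fix losses $\ell^1,\dots,\ell^T\in[0,1]^n$, step sizes $\lambda_t\in[0,1]$, and a distribution $x^0$. Let $x^t$ be the Euclidean projection of $x^{t-1}-\lambda_t\ell^t$ onto the probability simplex. There is an algorithm that reads $x^0$ and the losses once, uses $O(\varepsilon^{-2}\log^4(2nT/(\varepsilon\beta)))$ words, and holds an explicit sparse distribution $p^t$ after round $t$. With probability at least $1-\beta$,*
$$|\langle\ell^{t+1},p^t-x^t\rangle|\le\varepsilon\qquad\text{for all }0\le t<T .$$

PROOF. Use exact steps with unit weights and budget 1, the first of which loads $x^0$. Let $J=\lceil3/\varepsilon\rceil$. Apply Theorem 3.1 with accuracy $1/J$ and failure probability $\beta/(J+1)$. Take a union bound over the queries $\{i:\ell_i^{t+1}\ge j/J\}$ for $j=0,\dots,J$.

Let $p^t$ be the distribution of the key of a uniformly chosen cache entry. Rounding the losses down to multiples of $1/J$, estimating the level sets, and normalizing the estimate each contribute error at most $1/J$. □

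Every bound on the loss of projected gradient descent, over any set of rounds, therefore carries over with an extra $\varepsilon$ per round.

## 4. LOWER BOUNDS

Our main reduction is from INDEX. Alice holds $x\in\{0,1\}^m$ and sends one message to Bob, who holds $j$ and must output $x_j$ with probability at least $2/3$. This requires $\Omega(m)$ bits, even with shared randomness [16].

### 4.1 Overlapping budgets

Let $C$ consist of half the keys, and let
$$\mathcal K=\{v\ge0:\ \|v\|_1\le1,\ v(C)\le1/2\}.$$
A step now replaces $v$ by the Euclidean projection of $v+\Delta$ onto $\mathcal K$. The second constraint allows a stream to magnify a tiny difference until it is visible in a subset sum.

**THEOREM 4.1.** *Suppose a one-pass algorithm estimates a given subset sum of the final vector to within $1/128$, with probability at least $2/3$, on every fixed stream of $O(\log n)$ such steps with $|\Delta_i|\le3$. Then it uses $\Omega(n^{1/16})$ bits.*

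PROOF. We use the standard optimality condition. A point of $\mathcal K$ is the projection of $y$ if it equals $[y-\theta\mathbf 1-\theta'\mathbf 1_C]^+$, where $\theta,\theta'\ge0$ and each constraint with a positive multiplier is tight.

*Two kinds of step.* Write the current vector as $p+z$, where Bob knows $p$ but not $z$. He chooses disjoint *active groups* of keys, each inside or outside $C$, with union $A$. He also chooses a distribution $p'$ on $A$ that is uniform within each group and gives each group mass at least $1/8$.

- In a *joint step*, $p'(C)=1/4$ and $\Delta=p'-p+\mathbf 1_A$. Define $z'$ on $A$ by subtracting from $z$ its mean $\mu$ over $A$.
- In a *split step*, $p'(C)=1/2$ and $\Delta=p'-p+\mathbf 1_A+\mathbf 1_{A\cap C}$. Define $z'$ by subtracting from $z$ its mean $\mu_1$ on $A\cap C$ and its mean $\mu_0$ on $A\setminus C$, respectively.

In both cases $z'=0$ outside $A$, and $\|z'\|_1\le2\sum_{i\in A}|z_i|$.

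Suppose that $\|z\|_1\le1/16$ and that $z$ is constant on each active group. We claim that the new vector is $p'+z'$. This vector is nonnegative, because both terms are constant on each group and $\|z'\|_1\le1/8$. Its total is 1. Its mass on $C$ is at most $3/8$ in a joint step and exactly $1/2$ in a split step.

Take $(\theta,\theta')=(1+\mu,\,0)$ in a joint step and $(1+\mu_0,\,1+\mu_1-\mu_0)$ in a split step. These multipliers are nonnegative and give the stated values on $A$. Outside $A$, the value before projection is $z_i<\theta$, so the projected value is zero. This proves the claim.

*One round of amplification.* Suppose that $z$ is constant on a group $A_0\subseteq C$ of $a$ keys, with total $s\ge0$ there. Take unused groups $A_1,A_3$ outside $C$, of sizes $10a$ and $100a$. Take unused groups $A_2,A_4$ inside $C$, of sizes $100a$ and $1000a$. Put
$$s_1=\left(\tfrac{10}{11}\right)^2s,\qquad s_2=\tfrac{10}{11}\cdot\tfrac{100}{101}\,s .$$
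Bob makes three steps:

| Step | Active groups | Masses under $p'$ | Resulting totals of $z$ |
|---|---|---|---|
| joint | $A_0,A_1$ | $\frac14,\frac34$ | $\frac{10}{11}s,\ -\frac{10}{11}s$ |
| split | $A_0,A_1,A_2,A_3$ | $\frac14$ each | $s_2,\ -s_1,\ -s_2,\ s_1$ |
| joint | $A_1,A_2,A_4$ | $\frac34,\frac18,\frac18$ | $\frac{1000}{1110}(s_1+s_2)$ on $A_4$ |

The final total on $A_4$ is $\rho s$, for a constant $\rho>1.55$. After each of the three steps, $\|z\|_1\le4s$. So the claim applies throughout if $s\le1/64$ and $\|z\|_1\le1/16$ at the start. The next round uses $A_4$ as its $A_0$.

*The reduction.* Alice's step gives the value $x_i/(64m)$ to the $i$th of $m$ keys in $C$. This vector already lies in $\mathcal K$. She sends the algorithm's memory to Bob.

Bob starts with $p=0$ and $A_0=\{j\}$. He performs $r$ rounds, where $r$ is the least integer with $\rho^r>m$. Each round starts with $s\le1/64$ and $\|z\|_1\le1/16$. The last group ends with mass
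$$\frac18+x_j\,\frac{\rho^r}{64m}.$$
The two possible values differ by more than $1/64$, so the estimate reveals $x_j$.

Since $\rho^{16}>1000$, the number of keys used is at most $m+2\cdot1000^r\le2001\,m^{16}$. We may therefore take $m=\Omega(n^{1/16})$. There are $3r+1=O(\log n)$ steps. □

**COROLLARY 4.2.** *Let unit-weight keys be covered by a constant number of distinct classes, with $\Omega(n)$ keys in each nonempty region of their Venn diagram. Let each step announce a cap in $[0,B]$ for every class, and project onto the nonnegative vectors that obey all caps. If the classes are pairwise disjoint, the guarantee and space bound of Theorem 3.1 hold. Otherwise, error $B/128$ requires $\Omega(n^{1/16})$ bits.*

PROOF. For disjoint classes the projection acts on each class separately, and we run one copy of Algorithm 1 per class.

Otherwise, there are classes $C_1,C_2$ for which both $C_1\cap C_2$ and $C_1\setminus C_2$ are nonempty. Scale to $B=1$. Give $C_2$ the cap $1/2$ and all other classes the cap 1. The proof of Theorem 4.1 then runs on the keys of $C_1$. □

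### 4.2 The form of the guarantee

Even with one budget, the error cannot be measured relative to the current total. Let Alice load $x\in\{0,1\}^m$ under a slack cap. Bob adds 1 to key $j$ and to one unused key, and announces the cap 1. Then $v_j=1$ if $x_j=1$, and $v_j\le1/2$ otherwise. So error $\|v\|_1/5$ requires $\Omega(n)$ bits. The example has only arrivals and service, and hence applies to GPS.

The factor $\varepsilon^{-2}$ is also necessary when $n\ge\varepsilon^{-2}$. Load $x\in\{0,1\}^m$ with $m=B=\lfloor1/(16\varepsilon^2)\rfloor$. Together with $\|x\|_1$, one subset-sum estimate gives the Hamming distance from $x$ to a chosen vector to within $\sqrt m/2$. This requires $\Omega(m)$ bits of one-way communication [27].

## 5. CONCLUDING REMARKS

When deletions arise from projection onto one stated budget, a sample does not have to be told what they are. It can infer them by keeping its own size near a target, and the resulting errors are magnified by at most a logarithmic factor. With two overlapping budgets, no summary of polylogarithmic size can do this.

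Several questions remain. We do not know whether the noise in Algorithm 1 is needed, or which of the logarithmic factors in its space are necessary. Our analysis does not cover streams that react to the contents of the cache. Finally, an upper limit on each key's value preserves property (2), on which the stability theorem rests, but it is not handled by the marks of Lemma 2.1. Covering that case would extend the result to fair queues with per-flow buffers, provided that their total backlog is supplied.
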